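# Quantum Bayesian Optimization of Simulators at the Noise-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum Bayesian optimization (BO) accesses a noisy reward through a quantum oracle, which can be obtained by compiling a classical simulator. Existing algorithms use this oracle to estimate one arm at a time, and their regret bounds for Matérn kernels are polynomial in the horizon $T$. A compiled oracle also has a seed register, so several arms can be run on the same superposition of seeds. We show that this removes the cost of noise. For every kernel, if the runs of the simulator have bounded RKHS norm, our algorithm matches the best deterministic algorithm for *noise-free* BO up to logarithmic factors. Its regret is $O(\log^2T)$ for the squared exponential kernel in any fixed dimension $d$, and for Matérn kernels of smoothness $\nu>d$. The usual oracle model does not allow this: even with classical reuse of seeds, its minimax regret on the same Matérn problems is $\widetilde\Theta(T^{d/(2\nu+2d)})$. We also find the optimal exponent when the runs are rougher than their mean.

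## 1 Introduction

In *kernelized bandits*, or BO, a learner maximizes an unknown function from a reproducing kernel Hilbert space (RKHS). Much of the difficulty comes from noise. For the Matérn kernel, the minimax regret is $\widetilde\Theta(T^{(1-\nu/d)_+})$ with exact evaluations [8, 9], but it is $\Omega(T^{(\nu+d)/(2\nu+d)})$ with independent noise [7].

Dai et al. [1] showed that quantum computing recovers part of this loss. Their Q-GP-UCB algorithm selects an arm, estimates its mean by *quantum Monte Carlo* (QMC), and moves on. Its regret is of order $(\log T)^{3(d+1)/2}\log\log T$ for the squared exponential (SE) kernel. For the Matérn kernel it is $\widetilde O(T^{3d/(2\nu+d)})$, and Hikima et al. [2] later obtained $\widetilde O(T^{3d/(2\nu+2d)})$.

Dai et al. support their model by noting that a classical program can be compiled into the required oracle. Their oracle displays the program's random seed $\omega$ in a register, but their algorithm depends only on the distribution of the reward. Yet a simulator often has a smooth mean because it is smooth for each fixed seed. For example, the validation loss of ridge regression on a fixed random split is analytic in the penalty. We therefore ask: *how much does noise cost a quantum learner that uses the seed register?*

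For smooth simulators, it costs only logarithmic factors. Our contributions are as follows.

- We give an algorithm that attains the deterministic noise-free regret for **every kernel**, up to logarithms of the horizon and the domain size (Secs. 5.1 and 5.2).
- We prove that the compiled oracle can give exponentially smaller regret than the oracle model of [1] and classical seed reuse **combined**. We determine the minimax regret of that combination up to logarithms (Sec. 5.3).
- We find the minimax exponent for Matérn means with rough or discontinuous runs. We also give an algorithm that needs no knowledge of the noise beyond boundedness (Sec. 5.4).

For smooth simulators and the Matérn kernel, the rates are:

| Access (Sec. 3.2) | Regret |
|---|---|
| Classical queries | $\Omega(\sqrt T)$ |
| Sampling queries, previous bound [2] | $\widetilde O(T^{3d/(2\nu+2d)})$ |
| Sampling and classical queries (Theorem 3) | $\widetilde\Theta(T^{d/(2\nu+2d)}+T^{1-\nu/d})$ |
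| **Seeded queries (Theorem 2)** | $\widetilde\Theta(T^{(1-\nu/d)_+})$ |
| Exact values of the mean [8, 9] | $\widetilde\Theta(T^{(1-\nu/d)_+})$ |

## 2 Related Work

Quantum regret minimization was introduced for multi-armed and linear bandits [3], and extended to kernelized [1, 2] and Lipschitz [4] rewards. Lower bounds are now known for the first two settings [5, 6]. None of these works exploits randomness shared between arms.

Classically, running several inputs on one seed is called the method of *common random numbers*. It has been used in BO through the knowledge gradient [10], and it underlies multi-point feedback in convex bandits [11]. Two-point differences with a shared sample also appear in quantum search for stationary points [15].

Our estimators follow the multilevel approach to parametric integration [12], which has quantum versions [13, 14]. Those works bound approximation error. To bound regret for a general kernel, we must query only the surviving arms, whose geometry is arbitrary, and estimate corrections that may each involve all earlier nodes. For this we use multivariate quantum mean estimation [17, 18], in the direction-wise form of Marsden et al. [19]. The outer loop is phased elimination with maximum-variance nodes, as in [9].

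## 3 Problem Setting and Background

### 3.1 Kernelized Bandits with a Simulator

Let $T\ge2$. Let $\mathcal X$ be a finite set of arms and $k$ a kernel with $\max_xk(x,x)=1$. Write $\phi(x)=k(x,\cdot)$, and let $\|\cdot\|_k$ be the RKHS norm. Given nodes $x_1,\dots,x_n$, the noise-free posterior standard deviation $\sigma_n(x)$ is the distance from $\phi(x)$ to the span of $\phi(x_1),\dots,\phi(x_n)$.

A *simulator* is an unknown function $F:\mathcal X\times\Omega\to\mathbb R$, where $\Omega$ is a known finite set of equally likely seeds. Its *runs* are $F_\omega=F(\cdot,\omega)$, and the reward function is $f=\mathbb E_\omega F_\omega$. We call $F$ *smooth* if $\|F_\omega\|_k\le1$ for every $\omega$. This is stronger than the assumption $\|f\|_k\le1$ of [1], but it still permits noise of constant variance at every arm.

In statements about Matérn and SE kernels, the dimension and kernel parameters are fixed and $T$ is large. The domain $\mathcal X\subset[0,1]^d$ has $T^{O(1)}$ points and meets every subcube of side $T^{-2}$. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log T$. These RKHS balls are uniformly Hölder, so a fine enough grid extends our upper bounds to $[0,1]^d$ at an additive cost of $O(1)$.

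### 3.2 Quantum Oracles

In round $t$, the learner chooses a classical arm $x_t$ and queries it once. It may keep quantum memory between rounds. As in [1], every query is charged, and the regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$. We distinguish three kinds of query.

- A **classical query** returns $F(x,\omega)$ for a seed of the learner's choice.
- A **sampling query**, the model of [1], applies $\mathcal O_x$ or its inverse, possibly controlled. The only promise is that $\mathcal O_x|0\rangle=\sum_{\omega'}\sqrt{P_x(\omega')}|\omega'\rangle|y_x(\omega')\rangle$, where $y_x$ has the same law as $F(x,\cdot)$.
- A **seeded query** applies the following unitary or its inverse:
$$U_x|\omega\rangle|z\rangle=|\omega\rangle|z+F(x,\omega)\rangle.$$

Compiling a simulator gives $\mathcal O_x=U_x(\mathsf P\otimes I)$, where the known unitary $\mathsf P$ prepares the uniform superposition of seeds. Hence *a call to a compiled oracle is already a seeded query*. Following [1], we let registers hold real values and count only oracle calls.

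**Lemma 1 (QMC [16, Theorem 1.1]).** *Given controlled access to a circuit generating a real random variable $Y$, and to its inverse, $O(n\log(1/\delta))$ calls suffice to estimate $\mathbb EY$ within $\operatorname{sd}(Y)/n$ with probability at least $1-\delta$. The algorithm need not know $\operatorname{sd}(Y)$.*

## 4 Quantum BO with Shared Seeds

### 4.1 Multilevel Expansion of the Reward

Fix a set $A\subseteq\mathcal X$ and an accuracy $\epsilon$. Choose nodes greedily:
$$x_n\in\arg\max_{x\in A}\sigma_{n-1}(x),\qquad \rho_n=\sigma_{n-1}(x_n).$$
The $\rho_n$ are nonincreasing. Let $N$ be the number of them that exceed $\epsilon/2$. Gram–Schmidt applied to $\phi(x_1),\dots,\phi(x_N)$ gives the orthonormal Newton basis $e_1,\dots,e_N$ [21].

For $2^j\le N$, let $B_j=\{n\le N:2^j\le n<2^{j+1}\}$, and define
$$Z_j(\omega)=(\langle e_n,F_\omega\rangle_k)_{n\in B_j},\qquad a_j(x)=(e_n(x))_{n\in B_j}.$$
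Suppose $\mathbb E\|F_\omega\|_k^2\le1$. Then $\|f\|_k\le1$, and orthogonal projection gives, for $x\in A$,
$$\mathbb E\|Z_j\|^2\le1,\qquad \|a_j(x)\|\le\rho_{2^j},\qquad \Big|f(x)-\sum_j\langle a_j(x),\mathbb EZ_j\rangle\Big|\le\frac\epsilon2.\tag{1}$$

The vector $Z_j(\omega)$ is a known linear function of fewer than $2^{j+1}$ values of one run. It can therefore be computed, on a superposition of seeds, with $O(2^j)$ seeded queries in $A$. Later blocks cost more to evaluate, but by (1) they need less accuracy.

Estimating the coordinates of $Z_j$ separately would multiply the cost by another $2^j$. The following lemma avoids this loss.

**Lemma 2 (Vector QMC).** *Let $Z:\Omega\to\mathbb R^D$ satisfy $\mathbb E\|Z\|^2\le1$, and let $n\ge1$ be an integer. With $O(n)$ coherent computations and uncomputations of $Z$, one can produce a classical vector $\hat\mu$ such that, for each fixed $a\in\mathbb R^D$,*
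$$\mathbb P\big(|\langle a,\hat\mu-\mathbb EZ\rangle|>\|a\|/n\big)\le1/4.$$

Up to logarithms, this follows from [19, Theorem 6]. App. A gives a direct proof with no logarithmic loss.

### 4.2 The Algorithm

**Algorithm 1.** Set $A=\mathcal X$. For $s=1,\dots,\lceil\log_2T\rceil$, put $\epsilon=2^{-s}$ and do the following.

1. Construct the nodes and blocks of Sec. 4.1.
2. Set $c_j=2^j\rho_{2^j}$, $G=\sum_j\sqrt{c_j}$ and $\epsilon_j=\epsilon\sqrt{c_j}/(2G)$.
3. For each $j$, apply Lemma 2 to $Z_j$ with $n_j=\lceil\rho_{2^j}/\epsilon_j\rceil$. Repeat independently $L=\Theta(\log(T|\mathcal X|))$ times to get $\hat\mu_{j,1},\dots,\hat\mu_{j,L}$.
4. For $x\in A$, set $\hat f(x)=\sum_j\operatorname{median}_l\langle a_j(x),\hat\mu_{j,l}\rangle$. If there are no blocks, set $\hat f=0$.
5. Remove the arms with $\hat f(x)<\max_A\hat f-2\epsilon$ from $A$.

Stop as soon as $T$ queries have been made. If rounds remain after the last phase, play any arm in $A$.

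Within a phase, the order of the queried arms is fixed in advance. Seeds are in superposition, but arms never are.

## 5 Theoretical Analysis

### 5.1 Noise-Free Complexity

Our bounds use determinants of kernel matrices without regularization. Define
$$v_n=\max_{x_1,\dots,x_n\in\mathcal X}\big(\det[k(x_i,x_l)]_{i,l\le n}\big)^{1/(2n)},\qquad \Lambda_T=\max_{n\le T}nv_n,$$
$$\Gamma_T=\Big(\sum_{j\ge0:\,2^j\le T}\sqrt{2^jv_{2^j}}\Big)^2\le(1+\log_2T)^2\Lambda_T.$$
The next theorem (App. B) shows that $\Lambda_T$ is a cost present even without noise.

**Theorem 1.** *For every kernel:*

*(a) If a deterministic algorithm with exact evaluations has regret at most $R$ whenever $\|f\|_k\le1$, then $\Lambda_T\le26\max(1,R)$.*

*(b) There is a subdomain $S\subseteq\mathcal X$ on which every randomized or quantum learner has $\mathbb ER_T\ge\Lambda_T/(2e)-1/2$ for some noise-free $f$ with $\|f\|_k\le1$.*

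The growth of $\Gamma_T$ for the standard kernels is derived in App. C.

**Lemma 3.** *For the Matérn kernel, $\Gamma_T$ is $O(T^{1-\nu/d})$ if $\nu<d$, $O(\log^2T)$ if $\nu=d$, and $O(1)$ if $\nu>d$. For the SE kernel, $\Gamma_T=O(1)$.*

### 5.2 Regret Upper Bound

**Theorem 2.** *For every kernel and every simulator with $\mathbb E\|F_\omega\|_k^2\le1$, Algorithm 1 satisfies*
$$\mathbb ER_T=O\big(\Gamma_T\log T\,\log(T|\mathcal X|)\big),$$
*with a universal constant. In particular,*
$$\mathbb ER_T=\begin{cases}O(\log^2T)&\text{SE, or Matérn with }\nu>d,\\ O(\log^4T)&\text{Matérn with }\nu=d,\\ O(T^{1-\nu/d}\log^2T)&\text{Matérn with }\nu<d.\end{cases}$$

The proof is in App. D. A phase makes $O(L\Gamma_T/\epsilon)$ queries, each with regret $O(\epsilon)$, so the accuracy cancels.

By Theorem 1(a), this regret is within a factor $O(\log^3T\log(T|\mathcal X|))$ of $\max(1,R)$ for every deterministic noise-free algorithm. By Theorem 1(b), it is optimal up to the same factor, and an additive constant, on the hardest subdomain. For the Matérn kernel with $\nu<d$, the bound $\Omega(T^{1-\nu/d})$ holds on $\mathcal X$ itself (App. F). For the SE kernel, the power of $\log T$ is independent of $d$.

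### 5.3 Sampling Oracles and Classical Seeds Do Not Suffice

One might try to obtain Theorem 2 by combining single-arm QMC with classical common random numbers. The next theorem rules out every algorithm built from these two kinds of access, even one with unlimited quantum memory.

**Theorem 3.** *For the Matérn kernel, consider learners with both sampling and classical queries. Their minimax expected regret, over smooth simulators and valid sampling oracles, is*
$$\widetilde\Theta\big(T^{d/(2\nu+2d)}+T^{1-\nu/d}\big).$$

Seeded queries therefore improve the exponent exactly when $\nu>d/\sqrt2$. For $\nu\ge d$, they reduce polynomial regret to polylogarithmic regret.

The proof is in Apps. E and F. The hard simulator has small local fluctuations, one of which is slightly biased, and a large fluctuation common to all arms. Classical queries can cancel the common fluctuation, but they average at the classical rate. Sampling queries average at the quantum rate, but they cannot cancel it. Seeded queries can do both.

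### 5.4 Simulators with Rough Runs

Keep the Matérn kernel and let $q=\lfloor\nu+d/2\rfloor$. Now assume only that $\|f\|_k\le1$ and $|F|\le1$.

For $0\le\alpha\le\nu$ and a fixed $C_0\ge1$, say that the noise has *order $\alpha$* if
$$\operatorname{sd}\Big(\sum_ia_iF(z_i,\cdot)\Big)\le C_0\|a\|_1t^\alpha\tag{2}$$
whenever the $z_i$ lie in a cube of side $t\le1$ and $\sum_ia_ip(z_i)=0$ for every polynomial $p$ of degree at most $q$.

Order $0$ is automatic. A binary simulator with $\mathbb P(F(x,\omega)\ne F(x',\omega))=O(\|x-x'\|)$ has order $1/2$, although its runs have jumps.

**Theorem 4.** *Let*
$$\theta(\alpha)=\frac{(d-\alpha)_+}{\nu+(d-\alpha)_+}.$$
*With seeded queries and noise of order $\alpha$:*

*(a) Expected regret $\widetilde O(T^{\theta(\alpha)})$ is achievable. If $\alpha<d$, every learner has worst-case expected regret $\Omega(T^{\theta(\alpha)})$.*

*(b) One algorithm, knowing neither $\alpha$ nor $C_0$, achieves $\widetilde O(T^{\theta(\min\{\alpha,\nu/2\})})$ for all $\alpha$.*

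The proof is also in Apps. E and F. The algorithm in (b) needs only a Matérn mean and bounded rewards, and its exponent is always below that of [2]. If $\nu\ge2d$, it automatically has polylogarithmic regret on smooth simulators. For the binary example with $d=1$ and $\nu=5/2$, its exponent is $1/6$, compared with $1/2$ in [1] and $3/7$ in [2].

## 6 Conclusion

A quantum learner can optimize a smooth simulator nearly as well as if it saw the mean exactly. The oracle that permits this is the one produced by compiling the simulator.

Our results count queries to ideal oracles and have not been tested on hardware. For general kernels, the lower bound against randomized learners concerns the hardest subdomain, and the logarithmic factors may be improvable. Theorem 3 separates two oracle models. It leaves open the regret of a learner that has seeded queries but must measure its whole state before changing arms.

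## References

1. Z. Dai, G. K. R. Lau, A. Verma, Y. Shu, B. K. H. Low, P. Jaillet. Quantum Bayesian optimization. NeurIPS, 2023.
2. Y. Hikima, K. Murao, S. Takemori, Y. Umeda. Quantum kernelized bandits. UAI, 2024.
3. Z. Wan, Z. Zhang, T. Li, J. Zhang, X. Sun. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. AAAI, 2023.
4. B. Yi, Y. Kang, Y. Li. Quantum Lipschitz bandits. arXiv:2504.02251.
5. M. Liu, Z. Li, J. C. S. Lui. Quantum multi-armed bandits and linear bandits: lower bounds and algorithms. arXiv:2608.14319.
6. M. Liu, Z. Li, J. C. S. Lui. Regret bounds for quantum linear bandits. arXiv:2611.15237.
7. J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.
8. A. Bull. Convergence rates of efficient global optimization algorithms. JMLR, 2011.
9. S. Iwazaki, S. Takeno. Improved regret analysis in Gaussian process bandits: optimality for noiseless reward, RKHS norm, and non-stationary variance. ICML, 2025.
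10. M. Pearce, M. Poloczek, J. Branke. Bayesian optimization allowing for common random numbers. arXiv:1910.09259.
11. A. Agarwal, O. Dekel, L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. COLT, 2010.
12. S. Heinrich, E. Sindambiwe. Monte Carlo complexity of parametric integration. J. Complexity, 1999.
13. C. Wiegand. Quantum complexity of parametric integration. J. Complexity, 2004.
14. D. An et al. Quantum-accelerated multilevel Monte Carlo methods for stochastic differential equations in mathematical finance. Quantum, 2021.
15. C. Liu, C. Guan, J. He, J. C. S. Lui. Quantum algorithms for non-smooth non-convex optimization. NeurIPS, 2024.
16. R. Kothari, R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. SODA, 2023.
17. S. Jordan. Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett., 2005.
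18. A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. STOC, 2022.
19. A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745.
20. V. Bužek, R. Derka, S. Massar. Optimal quantum clocks. Phys. Rev. Lett., 1999.
21. S. Müller, R. Schaback. A Newton basis for kernel spaces. J. Approx. Theory, 2009.
22. R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. Constr. Approx., 2013.
23. H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
24. T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. Math. Comp., 1980.
25. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
26. P. Dagum, R. Karp, M. Luby, S. Ross. An optimal algorithm for Monte Carlo estimation. SIAM J. Comput., 2000.
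27. C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput., 1997.
28. M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO, 2019.

## Appendix A. Proof of Lemma 2

We use Jordan's method [17] with the sine state of [20]. Let $\mu=\mathbb EZ$ and $\tau=20n$, and take an integer $M\ge\max(\tau,16\sqrt D)$. Put $\psi_j=\sqrt{2/M}\sin(\pi j/M)$ for $0\le j\le M$, and $\psi_j=0$ otherwise. Then
$$\sum_j\psi_j^2=1,\qquad \sum_j(\psi_j-\psi_{j-1})^2\le2\pi^2/M^2.\tag{3}$$

Prepare $D$ registers, each in the state $\sum_{j<M}\psi_j|j\rangle$. Associate the basis state $(j_1,\dots,j_D)$ with the vector $u_i=j_i/M-1/2$. Under the squared amplitudes, the $u_i$ are independent, centered and bounded by $1/2$. Thus $Y_u=\langle u,Z\rangle$ satisfies $\mathbb E_u\mathbb E_\omega Y_u^2\le1/4$.

**Writing the phase.** Controlled on $u$, run Lemma 1 on $Y_u$ with parameter $20\tau$ and failure probability $1/4000$, deferring all measurements. Multiply by $e^{\mathrm i\tau\hat y}$, where $\hat y$ is the output. Then run the estimator backwards.

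To implement a controlled evaluation of $Y_u$, compute $Z$ unconditionally, perform the controlled arithmetic, and uncompute $Z$. The procedure therefore uses $O(n)$ unconditional evaluations of $Z$.

Compare the result with the ideal state, in which $|u\rangle$ has acquired the phase $e^{\mathrm i\tau\langle u,\mu\rangle}$ and the workspace is clean. Their squared distance is
$$\mathbb E\big|e^{\mathrm i\tau\hat y}-e^{\mathrm i\tau\langle u,\mu\rangle}\big|^2\le\frac{\mathbb E_u\operatorname{Var}Y_u}{400}+\frac4{4000}<\frac1{400}.$$
Replacing the actual state by the ideal one changes any probability by at most $1/20$.

**Reading the phase.** Up to a global phase, the ideal state is the product of the states $\sum_j\psi_je^{\mathrm ij\vartheta_i}|j\rangle$, where $\vartheta_i=\tau\mu_i/M\in[-1,1]$. Measure each register in the Fourier basis with an independent, uniformly random frequency offset. Call the resulting angle $\hat\vartheta_i\in[-\pi,\pi)$, and output $\hat\mu_i=M\hat\vartheta_i/\tau$.

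Let $\delta_i\in[-\pi,\pi)$ equal $\hat\vartheta_i-\vartheta_i$ modulo $2\pi$. The $\delta_i$ are independent, with the even density $(2\pi)^{-1}|\sum_j\psi_je^{\mathrm ij\delta}|^2$. Hence they are centered. By Parseval's identity and (3),
$$\mathbb E\delta_i^2\le\frac{\pi^2}4\,\mathbb E|1-e^{\mathrm i\delta_i}|^2\le\frac{49}{M^2}.$$

Except with probability $49D/(4M^2)<1/20$, all $|\delta_i|\le2$. In that case no angle wraps around, and $\hat\mu_i-\mu_i=M\delta_i/\tau$. By Chebyshev's inequality, $|(M/\tau)\sum_ia_i\delta_i|$ exceeds $\|a\|/n$ with probability at most $49/400$. The total failure probability is at most $1/20+1/20+49/400<1/4$. ∎

## Appendix B. Proof of Theorem 1

Let $w_m=\inf_V\max_x\operatorname{dist}(\phi(x),V)$, where $V$ ranges over subspaces of dimension at most $m$. We use a comparison of determinants and widths in the spirit of [22].

**Lemma 4.** *If $a>0$ and $w_m\le W(m+1)^{-a}$ for $0\le m<n$, then $v_n\le(2e)^{a+1/2}Wn^{-a}$.*

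*Proof.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of any $n$-point kernel matrix. The Eckart–Young theorem gives $\sum_{l>m}\lambda_l\le nw_m^2$. Taking $m=\lfloor i/2\rfloor$ yields $\lambda_i\le nW^2(2/i)^{1+2a}$. Multiply over $i$ and use $n!\ge(n/e)^n$. ∎

**(a)** Let $x_1,\dots,x_T$ be the algorithm's queries on the zero function. Fix $1\le m<T$ with $w_m>0$. Some $x$ has $\sigma_m(x)\ge w_m$. Let $g$ be the normalized component of $\phi(x)$ orthogonal to $\phi(x_1),\dots,\phi(x_m)$.

Then $g(x)\ge w_m$, and $g$ vanishes at $x_1,\dots,x_m$. The algorithm makes the same first $m$ queries on $g$, so $R\ge mw_m$. Since $w_0=1$, Lemma 4 applies with $a=1$ and $W=2\max(1,R)$. Finally, $2(2e)^{3/2}<26$.

**(b)** Put $V_m=v_m^m$ and $V_0=1$, and choose $n\le T$ with $nv_n=\Lambda_T$. We have
$$\prod_{m\le n}\frac{mV_m}{V_{m-1}}=n!\,v_n^n\ge(\Lambda_T/e)^n.$$
So some $m\le n$ satisfies $\rho:=V_m/V_{m-1}\ge\Lambda_T/(em)$.

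Let $S$ be an $m$-point set attaining $V_m$. Each of its feature vectors is at distance at least $\rho$ from the span of the others. Hence $\rho\le1$, and for each $z\in S$ some function of norm at most one equals $\rho\mathbf 1_{\{z\}}$ on $S$.

Choose $z$ uniformly. Until $z$ is first queried, the learner behaves as it does on the zero function. Its first $t$ queries therefore miss $z$ with probability at least $1-t/m$. Its average regret is at least
$$\rho\sum_{t\le m}(1-t/m)=\rho(m-1)/2\ge\Lambda_T/(2e)-1/2.\qquad∎$$

## Appendix C. Local Interpolation and Proof of Lemma 3

From here on, $C$ denotes constants that depend only on the fixed parameters.

The Matérn RKHS on $\mathbb R^d$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm [23]. We identify functions on $\mathcal X$ with their minimum-norm extensions. For a cube $Q$ of side $h$, let $E_Q(g)$ be the uniform distance on $Q$ from $g$ to the polynomials of degree at most $q$.

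The Bramble–Hilbert lemma, including its fractional form [24], together with Sobolev embedding and scaling, gives $E_Q(g)\le Ch^\nu|g|_{H^{\nu+d/2}(Q)}$. Squared Sobolev seminorms are superadditive over disjoint cubes. Thus, for a partition of $[0,1]^d$ into cubes of side $h$,
$$\sum_QE_Q(g)^2\le Ch^{2\nu}\|g\|_k^2.\tag{4}$$

Fix $A\subseteq\mathcal X$. Let $\mathbf p(x)\in\mathbb R^r$ list the $r=\binom{q+d}{d}$ monomials of degree at most $q$. Use nested dyadic partitions, with side $2^{-j}$ at level $j$.

In each cube $Q$ that meets $A$, choose $S_Q\subseteq A\cap Q$ so that $\mathbf p(S_Q)$ is a basis of maximal volume for the span of $\mathbf p(A\cap Q)$. This is a barycentric spanner [25]. By Cramer's rule, for $x\in A\cap Q$,
$$\mathbf p(x)=\sum_{z\in S_Q}c_Q(x,z)\mathbf p(z),\qquad |c_Q(x,z)|\le1.$$
Define $I_jg(x)=\sum_{z\in S_Q}c_Q(x,z)g(z)$, where $Q$ is the level-$j$ cube containing $x$.

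On $A\cap Q$, the function $I_jg$ agrees with a polynomial of degree at most $q$, and $I_j$ reproduces all such polynomials. Therefore
$$|g-I_jg|\le(r+1)E_Q(g)\ \text{ on }A\cap Q,\qquad I_jI_{j-1}=I_{j-1}.\tag{5}$$

**Proof of Lemma 3.** Take $A=\mathcal X$. By (4), (5) and duality, every $\phi(x)$ is within $C2^{-j\nu}$ of the span of the feature vectors of the level-$j$ nodes. There are at most $r2^{jd}$ such nodes. So $w_m\le C(m+1)^{-\nu/d}$, and Lemma 4 gives $v_n\le Cn^{-\nu/d}$. Summing $2^{j(1-\nu/d)/2}$ gives the three Matérn cases.

The SE spectral density is bounded by a multiple of the Matérn density with $\nu=2d$. Its RKHS therefore satisfies (4) with that $\nu$, and $\Gamma_T=O(1)$. ∎

## Appendix D. Proof of Theorem 2

We state the elimination argument separately, since App. E also uses it.

**Lemma 5.** *Let $|f|\le1$. Suppose that, for each $A\subseteq\mathcal X$ and $\epsilon\in[1/(2T),1/2]$, an estimator queries only arms in $A$. Suppose that, with probability at least $1-T^{-2}$, it uses at most $n(A,\epsilon)$ queries and returns $\hat f$ with $\max_A|\hat f-f|\le\epsilon$.*

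*If $\epsilon\min\{T,n(A,\epsilon)\}\le W$ always holds, then Algorithm 1 with this estimator in place of Steps 1–4 has $\mathbb ER_T\le8W\lceil\log_2T\rceil+6$.*

*Proof.* Run all phases to completion, but charge only the first $T$ queries. The event that some phase fails contributes at most $2T\lceil\log_2T\rceil/T^2\le2$.

Otherwise an optimal arm is never removed, and the survivors of phase $s$ have gap at most $4\cdot2^{-s}$. Every arm queried in a phase of accuracy $\epsilon$ thus has gap at most $8\epsilon$. This includes the first phase, where gaps are at most $2$. Each phase costs at most $8W$, and the remaining rounds cost at most $4$. ∎

**Accuracy of Steps 1–4.** By (1) and Lemma 2, each $\langle a_j(x),\hat\mu_{j,l}\rangle$ has error at most $\epsilon_j$ with probability at least $3/4$. By Hoeffding's inequality, a median fails with probability at most $e^{-L/8}$. There are at most $|\mathcal X|^2$ pairs $(x,j)$, so an odd $L\ge16\log(T|\mathcal X|)$ suffices. Since $\sum_j\epsilon_j\le\epsilon/2$, equation (1) gives total error at most $\epsilon$.

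**Cost of Steps 1–4.** The kernel determinant of the first $n$ nodes is $\prod_{i\le n}\rho_i^2$. Hence $\rho_n\le v_n$.

If $N\ge T$, choose $j$ with $2^j\le T<2^{j+1}$. Since $\rho_{2^j}>\epsilon/2$, we get $\epsilon T\le4\cdot2^jv_{2^j}\le4\Gamma_T$.

If $N<T$, then $G^2\le\Gamma_T$. Also $\epsilon_j\le\epsilon/2<\rho_{2^j}$, so $n_j\le2\rho_{2^j}/\epsilon_j$. The number of queries is
$$O\Big(L\sum_j2^jn_j\Big)=O\Big(L\sum_j\frac{c_j}{\epsilon_j}\Big)=O(LG^2/\epsilon).$$

Lemma 5 therefore applies with $W=O(L\Gamma_T)$. The explicit rates follow from Lemma 3. ∎

## Appendix E. Upper Bounds in Theorems 3 and 4

Use the operators of App. C, with $I_{-1}=0$. By (4) and (5), we can choose $J$ with $2^{-J\nu}\asymp\epsilon$ and $\max_A|f-I_Jf|\le\epsilon/2$. Equation (5) also gives
$$I_Jf=\sum_{j=0}^JI_j(f-I_{j-1}f).$$

For each node $z$ of level $j$, define $Y_{j,z}(\omega)=(F_\omega-I_{j-1}F_\omega)(z)$. It suffices to estimate every $\mathbb EY_{j,z}$ within $\epsilon'=\epsilon/(2r(J+1))$. We make each failure probability a sufficiently small inverse power of $T$.

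Each $Y_{j,z}$ combines at most $r+1$ values at arms in $A$, with coefficients bounded by one. For $j\ge1$, these arms lie in one cube of side $2^{1-j}$, and the combination annihilates polynomials of degree at most $q$. That cube contains at most $2^dr$ level-$j$ nodes. So (4) and (5) imply
$$\sum_z\big((g-I_{j-1}g)(z)\big)^2\le C2^{-2j\nu}\|g\|_k^2.\tag{6}$$
This also holds for $j=0$, because $|g|\le\|g\|_k$.

To handle unknown variances, we use a two-step estimator in the style of [26].

**Lemma 6.** *Let $|Y|\le B$ with $B$ known, and let $\varsigma^2=\mathbb EY^2$ be unknown. With probability at least $1-\delta$, one can estimate $\mathbb EY$ within $\epsilon'$ using*
$$O\Big(\big(1+\varsigma/\epsilon'+\sqrt{B/\epsilon'}\big)^p\log(2/\delta)\Big)$$
*evaluations. Here $p=1$ for coherent evaluations and $p=2$ for classical ones.*

*Proof.* Error $\operatorname{sd}/n$ costs $O(n^p\log(2/\delta))$ evaluations, by Lemma 1 or by the median of means. First apply this to $Y^2$ with $n=\lceil\sqrt{B/\epsilon'}\rceil$. Since $\operatorname{sd}(Y^2)\le B\varsigma$, the estimate $\hat y$ has error at most $\varsigma\sqrt{B\epsilon'}\le(\varsigma^2+B\epsilon')/2$.

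Thus $\bar\varsigma^2=2\hat y+B\epsilon'$ lies in $[\varsigma^2,\,3\varsigma^2+2B\epsilon']$. Now estimate $\mathbb EY$ with $n=1+\lfloor\bar\varsigma/\epsilon'\rfloor$. ∎

For $\kappa\ge1$, we have $\epsilon\min(T,\epsilon^{-\kappa})\le T^{1-1/\kappa}$. By Lemma 5, a cost of $\widetilde O(\epsilon^{-\kappa})$ per phase therefore gives regret $\widetilde O(T^{1-1/\kappa})$.

**Theorem 3.** Level $j$ can be handled in two ways.

With sampling queries, estimate the mean at each arm involved separately. This costs $\widetilde O(2^{jd}/\epsilon)$.

With classical queries, note that (6) applies to every run. It gives $|Y_{j,z}|\le C2^{-j\nu}$ and $\sum_z\mathbb EY_{j,z}^2\le C2^{-2j\nu}$. By Lemma 6, the level costs
$$\widetilde O\big(2^{jd}+2^{-2j\nu}/\epsilon^2+2^{j(d-\nu)}/\epsilon\big).$$

Use sampling queries when $2^{j(2\nu+d)}\le1/\epsilon$, and classical queries otherwise. The total cost is $\widetilde O(\epsilon^{-\kappa})$ with
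$$\kappa=\max\Big\{\frac{2\nu+2d}{2\nu+d},\ \frac d\nu\Big\},$$
which gives the stated regret.

**Theorem 4(a).** By (2) and $|F|\le1$, we have $\operatorname{sd}(Y_{j,z})\le C2^{-j\alpha}$. Each $Y_{j,z}$ can be evaluated coherently with $O(1)$ seeded queries. Since $\alpha\le\nu$, Lemma 1 gives total cost
$$\widetilde O\Big(\sum_{j\le J}2^{jd}(1+2^{-j\alpha}/\epsilon)\Big)=\widetilde O\big(\epsilon^{-1-(d-\alpha)_+/\nu}\big).$$
The corresponding regret exponent is $\theta(\alpha)$.

**Theorem 4(b).** Use Lemma 6 with $B=r+1$ and $p=1$. Equation (6) for $f$, together with (2), gives $\varsigma\le C2^{-j\alpha}$. For $j\le J$, we also have $\epsilon^{-1/2}\le C2^{-j\nu/2}/\epsilon$. The preceding cost bound therefore holds with $\min\{\alpha,\nu/2\}$ in place of $\alpha$. ∎

## Appendix F. Lower Bounds

### F.1 Common Construction

Partition $[0,1]^d$ into $m^d\ge8$ cells of side $h=1/m$. Fix a smooth bump with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Let $b_i$ be its rescaled copy in cell $i$. Below, $m=O(T)$, so $\mathcal X$ contains a point where $b_i=1$.

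Computing Sobolev norms of integer order and interpolating gives
$$\|b_i\|_k\le Ch^{-\nu},\qquad \Big\|\sum_i\pm b_i\Big\|_k\le Ch^{-\nu-d/2}.\tag{7}$$
The constant function $1$ on $\mathcal X$ has norm at most $C$.

**The noise-free bound** (as in [8]). Take $m=\lceil(2T)^{1/d}\rceil$ and $f=ch^\nu b_i$, with $c$ small. On the zero function, some cell $i$ is never queried with probability at least $1/2$. The same is then true on this $f$. Hence $\mathbb ER_T=\Omega(T^{1-\nu/d})$ for every kind of query.

**Random simulators.** Let
$$F(x,\omega)=G_\omega+\beta\sum_i\xi_{i,\omega}b_i(x).$$
All $G_\omega$ and all signs $\xi_{i,\omega}\in\{\pm1\}$ are drawn independently, once, before the interaction. The $G_\omega$ share a symmetric, finitely supported law. Under $\mathbb P_0$, all signs have mean zero. Under $\mathbb P_i$, the signs of cell $i$ instead have mean $\eta\le1/2$.

We let $|\Omega|\to\infty$ with everything else fixed, and $o(1)$ refers to this limit. Under $\mathbb P_i$, the function $f$ converges in probability to $\beta\eta b_i$.

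Put $n=\lfloor4Th^d\rfloor\le T/2$. Let $\mathcal E_i$ be the event that cell $i$ receives at most $n$ queries. By averaging and Markov's inequality, some $i$ has $\mathbb P_0(\mathcal E_i)\ge3/4$. Fix this $i$. If
$$|\mathbb P_i(\mathcal E_i)-\mathbb P_0(\mathcal E_i)|\le1/5+o(1),\tag{8}$$
then the expected regret under $\mathbb P_i$ is at least $\beta\eta T/4-o(1)$. Regret is bounded by $2T$ in our constructions. So if $F$ is admissible with probability $1-o(1)$, some admissible instance has regret $\Omega(\beta\eta T)$.

To prove (8), stop the learner just before its $(n+1)$-st query in cell $i$. This still determines $\mathcal E_i$, and every branch now makes at most $n$ queries there. We use the hybrid argument [27]: changing each of these calls by at most $\delta$ in operator norm changes any output probability by at most $n\delta$. To see this, index the calls by their order within the cell and replace them one at a time.

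We also use that $n$ independent signs of mean $\eta$ are within total variation $\eta\sqrt n$ of unbiased signs, by Pinsker's inequality. With $G=0$, constant $m$, small constant $\beta$ and $\eta=1/(5\sqrt T)$, this proves the classical bound $\Omega(\sqrt T)$ in Sec. 1.

### F.2 Theorem 3

Set
$$m=\lceil T^{1/(2\nu+2d)}\rceil,\qquad \lambda=h^{\nu+d/2},\qquad \beta=c\lambda,\qquad \eta=\lambda/200.$$
Then $n\le4/\lambda^2$.

Round each $b_i$ down on $\mathcal X$ to multiples of $1/D$, for a large integer $D$. The kernel matrix on $\mathcal X$ is invertible, so (7) remains valid when $D$ is large enough. The values $0$ and $1$ are unchanged.

Let $M=\lceil D/\lambda\rceil$, and take $\psi$ as in (3). Let $G_\omega=(\beta/D)(j-M/2)$ with probability $\psi_j^2$. Then $|G_\omega|\le c$. By (7), every realization of $F$ is smooth if $c$ is small enough.

**Reward laws.** Fix $x$ in cell $i$, with $b_i(x)=l/D$. Let $p_\pm$ be the laws of $G_\omega\pm\beta l/D$. These are shifts by $\pm l$ lattice steps, so (3) and the triangle inequality give
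$$\|\sqrt{p_+}-\sqrt{p_-}\|_2\le2\sqrt2\,\pi l/M\le9\lambda.$$
The limiting reward law at $x$ under $\mathbb P_i$ is $p^\eta=\frac{1+\eta}2p_++\frac{1-\eta}2p_-$. Under $\mathbb P_0$ it is $p^0$. We have
$$\|\sqrt{p^\eta}-\sqrt{p^0}\|_2^2\le\sum_y\frac{(p^\eta-p^0)^2}{p^0}=\frac{\eta^2}2\sum_y\frac{(p_+-p_-)^2}{p_++p_-}\le(9\lambda\eta)^2.$$
Outside cell $i$, the two limiting laws agree.

**Sampling oracles.** Encode a law $p$ by the state $\sum_y\sqrt{p(y)}|y\rangle|y\rangle$. For each $x$, fix a unitary $\mathcal O_x^0$ that prepares the encoding of the limiting law under $\mathbb P_0$. Let $\mathcal O_x$ be $\mathcal O_x^0$ followed by the planar rotation from that state to the encoding of the actual law of $F(x,\cdot)$.

This is a valid sampling oracle, and $\|\mathcal O_x-\mathcal O_x^0\|$ equals the distance between the two states. The domain and all supports are finite. So, with probability $1-o(1)$, this distance is at most $9\lambda\eta+o(1)$ in cell $i$ under $\mathbb P_i$, and is $o(1)$ in all other cases.

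Replacing every $\mathcal O_x$ by $\mathcal O_x^0$ thus changes the two probabilities in (8) by at most $9n\lambda\eta+o(1)$ in total. After the replacement, the hypothesis affects the learner only through classical queries to at most $n$ signs of cell $i$. Each newly read sign is independent of the past. Therefore
$$|\mathbb P_i(\mathcal E_i)-\mathbb P_0(\mathcal E_i)|\le9n\lambda\eta+\eta\sqrt n+o(1)\le0.18+0.01+o(1).$$

This proves (8), and the regret is $\Omega(T\lambda^2)=\Omega(T^{d/(2\nu+2d)})$. The other term of Theorem 3 is the noise-free bound. ∎

### F.3 Theorem 4(a)

For a small constant $c\le1/40$, set
$$G=0,\qquad m=\lceil T^{1/(d+\nu-\alpha)}\rceil,\qquad \beta=ch^\alpha,\qquad \eta=ch^{\nu-\alpha}.$$

**Admissibility.** Clearly $|F|\le1$. By Taylor's theorem, every combination in (2) is bounded, for every seed, by
$$C\beta\|a\|_1\min\{1,(t/h)^{q+1}\}\le Cc\|a\|_1t^\alpha.$$
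So the noise has order $\alpha$ when $c$ is small. By (7), $\|\beta\eta b_i\|_k\le1/2$ for small $c$. Hence $\|f\|_k\le1$ with probability $1-o(1)$.

**Indistinguishability.** Purify the random signs, as in [28]. That is, store each sign in a qubit hidden from the learner, and let queries be controlled on these qubits in the sign basis. This gives the learner the same output distribution as drawing the signs at random.

The initial state of a biased qubit is obtained from that of an unbiased one by a rotation $\mathsf R$ through the angle $\frac12\arcsin\eta$. Thus $\|\mathsf R-I\|\le\eta$. A query in cell $i$ has the form
$$\sum_\omega|\omega\rangle\langle\omega|\otimes V_{x,\omega},$$
where $V_{x,\omega}$ acts only on the value register and the hidden qubit $(i,\omega)$.

Under $\mathbb P_i$, change basis by $\mathsf R$ on every hidden qubit of cell $i$. The initial state becomes that of $\mathbb P_0$. The learner's own operations and its queries in other cells are unchanged. Each $V_{x,\omega}$ becomes $\mathsf R_\omega^\dagger V_{x,\omega}\mathsf R_\omega$, because the rotations on the other qubits cancel.

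The query is block diagonal in $\omega$, so it changes by at most $2\eta$ in operator norm, whatever the size of $\Omega$. The same holds for its inverse. The hybrid argument bounds the left side of (8) by
$$2n\eta\le8cTh^{d+\nu-\alpha}\le1/5.$$
The regret is therefore $\Omega(Th^\nu)=\Omega(T^{(d-\alpha)/(\nu+d-\alpha)})$. ∎
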